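\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\ot}{\overline{\tau}}
\newcommand{\of}{\overline{f}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A necessary and sufficient condition for robust non-explosion of stochastic delayed Lotka-Volterra models with nonnegative noise intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Density dependent noise is known to prevent explosion in an $n$ species Lotka-Volterra system with delays if its intensity matrix $\sigma$ is nonnegative and has a positive diagonal. For an arbitrary $\sigma\ge0$, we prove that non-explosion holds and survives small changes of $\sigma$ and of the instantaneous interaction matrix $A$ if and only if the principal submatrix $A_{II}$ is strictly semimonotone whenever $\sigma_{II}=0$. If the zero pattern of $\sigma$ is symmetric and the noiseless interactions are symmetric or cooperative, the same condition decides explosion for the unperturbed system, apart from degenerate cases. Conditions for delay-independent ultimate boundedness are also given. Examples show that the explosion threshold can be determined by the independence number of the noise graph, and that arbitrarily weak noise can make a globally stable system explode.
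\end{abstract}

\end{frontmatter}

\section{Introduction}

Solutions of a Lotka-Volterra system with mutualistic interactions may become infinite in finite time. Mao, Marion and Renshaw \cite{MMR} discovered that arbitrarily weak density dependent noise can prevent this, and versions of their theorem underlie much of the later work on stochastic population models with delay (e.g.\ \cite{BM,MYZ,Liu,KG}). Consider the $n$-species model
\begin{align}
 du_i(t)&=u_i(t)\big\{[f_i(t)-(Au(t))_i]\,dt+g_i(u(t))\,dw_i(t)\big\},\qquad g(u)=\sigma u+\nu, \label{LV}\\
 f_i(t)&=\rho_i-\sum_{j=1}^n a_{ij}^d u_j(t-\tau_{ij}(t))-\sum_{j=1}^n a_{ij}^D\int_{t-\ot_{ij}}^t e^{\alpha_{ij}(\eta-t)}u_j(\eta)\,d\eta . \nonumber
\end{align}
Here $A,A^d,A^D,\sigma$ are real $n\times n$ matrices, $\rho,\nu\in\mathbf R^n$ and $\alpha_{ij}\ge0$. The delays are continuous and satisfy $0<\tau_{ij}(t)\le\ot_{ij}\le\ot$. The standard Brownian motions $w_1,\dots,w_n$ are either independent or all equal. The choice $\nu=0$ gives the noise of \cite{MMR}. The choice $\nu=-\sigma u^*$, where $u^*$ is a positive equilibrium, gives the model of Kiss and Gyurkovics \cite{KG}.

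Inequalities between vectors or matrices are meant entrywise, and $\mathbf R^n_+$ is the open positive orthant. We write $|u|=\sum_i|u_i|$, $\|u_t\|=\max_{t-\ot\le s\le t}|u(s)|$ and $\Delta=\{v\ge0:|v|=1\}$.

For each initial function $\varphi\in C([-\ot,0],\mathbf R^n_+)$, system \eqref{LV} has a unique solution up to the time $\zeta=\lim_{N\to\infty}\zeta_N$, where $\zeta_N=\inf\{t\ge0:|u(t)|\ge N\}$ (see \cite{Mao}). This solution is positive, because its coordinates are stochastic exponentials. The system will be called
\begin{itemize}
\item \emph{non-explosive} if $\zeta=\infty$ almost surely for every $\varphi$;
\item \emph{strongly explosive} if $\sup_\varphi\PP(\zeta\le T)=1$ for every $T>0$;
\item \emph{ultimately bounded} if it is non-explosive and there are $\theta,C>0$ such that $\limsup_{t\to\infty}\EE\|u_t\|^\theta\le C$ for every $\varphi$.
\end{itemize}

The standard hypothesis for non-explosion is that $\sigma\ge0$ and $\sigma_{ii}>0$ for all $i$. It is used in \cite[Theorem 1]{KG} together with a bound $\dot\tau_{ij}\le\ot^d<1$. It excludes noise that acts only on interspecific coefficients, as in \cite{XLW}. For such cases, \cite[Remark 1]{KG} obtains non-explosion from a linear matrix inequality (LMI). That LMI also makes the noiseless system globally stable, so it cannot detect suppression by noise.

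\emph{We address two questions:
\begin{itemize}
\item For a given interaction matrix, which coefficients must be noisy in order to rule out explosion?
\item When does this noise also keep the populations bounded, however long the delays are?
\end{itemize}}

Call a vector $v\ge0$, $v\ne0$, \emph{critical} if $(\sigma v)_i=0$ and $(Av)_i\le0$ for all $i\in\supp v$. Our condition is
\begin{equation}\label{S}
 \text{the pair $(A,\sigma)$ has no critical vector.}\tag{S}
\end{equation}
Call a nonempty set $I$ of species \emph{silent} if $\sigma_{II}=0$. For $\sigma\ge0$, condition \eqref{S} says that $A_{II}$ is strictly semimonotone \cite{CPS} for every silent $I$. This means that each nonzero $v\ge0$ has an index $i$ with $v_i>0$ and $(A_{II}v)_i>0$.

We prove that \eqref{S} implies non-explosion for every real $\sigma$, with no bound on $\dot\tau_{ij}$ (Theorem \ref{t1}). For $\sigma\ge0$, it is necessary and sufficient for non-explosion that survives small changes of $(A,\sigma)$ (Theorem \ref{t2}). For $\sigma\ge0$ with a symmetric zero pattern, no perturbation is needed if the noiseless interactions are symmetric or cooperative and degenerate cases are excluded (Theorems \ref{t3} and \ref{t4}). Theorem \ref{t5} treats boundedness under delayed mutualism when the silent blocks are symmetric or cooperative.

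The two extreme cases are known. If no set is silent, we are in the situation of \cite{MMR}. If $\sigma=0$, then \eqref{S} is the B-matrix condition of Hofbauer and Sigmund \cite[Section 15.2]{HS}, which characterizes uniform boundedness of ordinary Lotka-Volterra equations for all growth rates. The same class of matrices governs reflection problems in an orthant \cite{BE}. Blow-up of a cooperative model with density independent noise is discussed in \cite{HN}, and blow-up of scalar stochastic delay equations is reduced to the undelayed case in \cite{Busse}. We know of no earlier criterion covering the noise matrices between the two extremes.

\section{Main results}

The letters $c,C$ denote positive constants that may change from line to line and do not depend on the initial function. Put $Z(t)=\int_0^t|u(s)|ds$ and $\of=\max(0,f_1,\dots,f_n)$. For a smooth function $F(u,Z)$, let $\LL F$ be its It\^o drift along \eqref{LV}; it depends on the current value of $f$. For $F>0$ put $\lambda(F)=\LL F/F$.

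The quadratic variation rate $Q(z)$ of $\sum_iz_i\,dw_i$ satisfies
\begin{equation}\label{Q}
 \tfrac1n\Big(\sum_iz_i\Big)^2\le Q(z)\le|z|^2 .
\end{equation}
Write $u^\mu=\prod_iu_i^{\mu_i}$. It\^o's formula, \eqref{Q} and the Cauchy-Schwarz inequality give
\begin{align}
 \lambda(u^\mu)&\le\sum_i\mu_i\big(f_i-(Au)_i-\tfrac14g_i^2\big), &&\mu\ge0,\ |\mu|\le\tfrac12,\label{pos}\\
 \lambda(u^{-sp})&\le s\sum_ip_i\big((Au)_i-f_i+g_i^2\big), &&p\in\Delta,\ 0<s\le1.\label{neg}
\end{align}

We begin with the construction of a Lyapunov function. Call a nonempty set $I$ \emph{tame} if it contains the support of no critical vector. Define
\[
 m(u)=\max_iu_i,\qquad \psi(u)=\max_{I\text{ not tame}}\ \min_{i\in I}u_i ,
\]
where $I$ runs over nonempty sets. Under \eqref{S} all nonempty sets are tame, and we put $\psi=0$.

\begin{lem}\label{l1}
Let $0<\varepsilon<1$. There is a smooth function $V\ge1$ on $\mathbf R^n_+$ such that
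\[
 V\le C(1+m^{(1+\varepsilon)/4}),\qquad \lambda(V)\le\of+C|u|
\]
everywhere, and
\begin{equation}\label{V}
 V\ge m^{1/4},\qquad \lambda(V)\le\of-c|u|
\end{equation}
at all points where $m$ is sufficiently large and $\psi<m^{1-\varepsilon}$.
\end{lem}

\textbf{Proof.} Put $G_i(v)=(Av)_i+K|(\sigma v)_i|$. If $K$ is large, every $v\in\Delta$ with tame support has an index $i\in\supp v$ with $G_i(v)>0$. Otherwise, as $K\to\infty$, a subsequence of counterexamples with a common tame support $I$ would converge to a critical vector supported in $I$. Fix such a $K$.

The functions $G_i$ are convex and positively homogeneous. By the minimax theorem, each tame $I$ has a vector $p^I\in\Delta$, supported in $I$, such that $p^I\cdot G(v)>0$ for all $v\in\Delta$ supported in $I$. After a small change we may assume that $\supp p^I=I$. By continuity there is $\delta>0$ such that
\begin{equation}\label{good}
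 p^I\cdot G(u)\ge c|u|\qquad\text{if } u_j\le\delta m(u)\text{ for all }j\notin I .
\end{equation}
Let $p_*\in(0,1]$ be a lower bound for the nonzero entries of all $p^I$. Define
\[
 \eta_k=\varepsilon(p_*/6)^{n-k},\qquad V_I=u^{(1+\eta_{\#I})p^I/4},\qquad V=1+\sum_{I\text{ tame}}V_I .
\]
The two global bounds follow from this definition and \eqref{pos}. Since $\frac14g_i^2\ge K|(\sigma u)_i|-C$, we also have
\begin{equation}\label{VI}
 \lambda(V_I)\le\of+C-\tfrac14(1+\eta_{\#I})\,p^I\cdot G(u).
\end{equation}

Now let $m$ be large and $\psi<m^{1-\varepsilon}$. Write $u_i=m^{1-d_i}$ with $d_i\ge0$. Every nonempty set on which $d_i\le\varepsilon$ is tame. In particular, a largest coordinate forms a tame singleton, so $V\ge m^{1/4}$.

Consider a tame $I$ that violates the hypothesis of \eqref{good}, so that $u_j>\delta m$ for some $j\notin I$. We claim that
\begin{equation}\label{bad}
 V_I\le m^{-\eta_1/4}\,V .
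\end{equation}
Let $k=\#I<n$ and $s=p^I\cdot d$, so that $V_I^4=m^{(1+\eta_k)(1-s)}$. If $s\ge2\eta_k$, then $V_I^4\le m^{1-\eta_k}$, and \eqref{bad} follows.

If $s<2\eta_k$, then $d_i\le2\eta_k/p_*<\varepsilon$ for $i\in I$. The same bound holds for $d_j$ when $m$ is large. Hence $I\cup\{j\}$ is tame, and
\[
 \log_mV_{I\cup\{j\}}^4\ge(1+\eta_{k+1})\Big(1-\frac{2\eta_k}{p_*}\Big)\ge1+\eta_{k+1}-\frac{4\eta_k}{p_*}\ge1+2\eta_k .
\]
Since $V_I^4\le m^{1+\eta_k}$, \eqref{bad} follows again.

Thus the terms to which \eqref{good} does not apply, including the constant $1$, make up a fraction $o(1)$ of $V$ as $m\to\infty$. They satisfy $\lambda\le\of+C|u|$. By \eqref{VI}, all other terms satisfy $\lambda\le\of+C-c|u|$. Summation gives \eqref{V}. $\square$

\begin{thm}\label{t1}
Let $\sigma$ be any real matrix. If \eqref{S} holds, then \eqref{LV} is non-explosive. If in addition $A^d\ge0$ and $A^D\ge0$, it is ultimately bounded.
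\end{thm}

\textbf{Proof.} Since $\psi=0$, Lemma \ref{l1} gives constants $c_0,C_0>0$ such that, everywhere,
\[
 V\ge c_0|u|^{1/4},\qquad \lambda(V)\le\of+C_0-c_0|u| .
\]
Fix $T$, and let $\delta\in(0,1]$ be a lower bound for all delays on $[0,T+1]$. Let $t_0\le T$, and work on the event $\zeta>t_0$. For $t_0\le t\le t_0+\delta$ and $t<\zeta$ we have
\[
 \of(t)\le\Gamma\big(1+\|u_{t_0}\|+Z(t)-Z(t_0)\big),
\]
where $\Gamma$ depends only on the coefficients. Decrease $\delta$ so that $\Gamma\delta\le c_0$. On this time interval the process
\[
 V(u(t))\exp\Big\{\big(c_0-\Gamma(t-t_0)\big)\big(Z(t)-Z(t_0)\big)-\big(C_0+\Gamma+\Gamma\|u_{t_0}\|\big)(t-t_0)\Big\}
\]
is a nonnegative local supermartingale, so its paths are almost surely bounded. The exponential factor is bounded away from zero. Hence $u$ is bounded, and $\zeta>t_0+\delta$. Finitely many steps give $\zeta>T$ almost surely.

If $A^d,A^D\ge0$, then $\of\le C$. Hence $\LL V\le C-V$ and $\limsup_{t\to\infty}\EE V(u(t))\le C$. The maximal inequality for the supermartingale $e^{-Ct}V(u(t))$ gives $\PP(\|u_t\|^{1/4}>x)\le C/x$ for all large $t$ and all $x>0$. This proves ultimate boundedness with $\theta=1/8$. $\square$

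\begin{rem}
Condition \eqref{S} holds for every $A$ if $\sigma\ge0$ has a positive diagonal. It also holds for every $A$ if all principal minors of $\sigma$ are nonzero, whatever the signs of the entries are.
\end{rem}

For the converse we need a Lyapunov test for explosion in the manner of Khasminskii \cite{Kh}.

\begin{lem}\label{l2}
Let $W(u,Z)\ge0$ be smooth on $\mathbf R^n_+\times[0,\infty)$, with $\inf_uW(u,0)=0$. Suppose that for each $\Gamma$ there is $h>0$ such that $\LL W\le-1$ whenever $W\le h$ and $|f|\le\Gamma(1+Z)$. Then \eqref{LV} is strongly explosive.
\end{lem}

\textbf{Proof.} It suffices to take $T$ so small that all delays are at least $2T$ on $[0,T]$. Given $u^0\in\mathbf R^n_+$, choose $\varphi$ with $\varphi(0)=u^0$, with $|\varphi|\le1$ on $[-\ot,-T]$, and with $\int_{-\ot}^0|\varphi|\le1$. Then $|f|\le\Gamma(1+Z)$ before the time $T\wedge\zeta$, where $\Gamma$ is independent of $u^0$.

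Let $W(u^0,0)<h$, and stop the solution at the earliest of $T$, $\zeta_N$ and the hitting time of $\{W=h\}$. The stopped process $W+t$ is a nonnegative supermartingale. Its final value is at least $\min(h,T)$ if $\zeta_N>T$. Letting $N\to\infty$ gives
\[
 \PP(\zeta>T)\le W(u^0,0)/\min(h,T),
\]
which can be made arbitrarily small. $\square$

The first part of the next lemma is a familiar type of statement about minimal non-semimonotone matrices (cf.\ \cite{TW}).

\begin{lem}\label{l3}
Let $\sigma\ge0$, let $I$ be a minimal non-tame set, and let $\det A_{II}\ne0$. Then $I$ is silent and $A_{II}^{-1}<0$. Moreover, there are $a>0$ and $p\in\Delta$ with support $I$ such that
\begin{equation}\label{p}
 (p^TA)_j=-a\qquad\text{for all }j\in I.
\end{equation}
If also $\sigma_{ki}>0$ for all $k\notin I$ and $i\in I$, then \eqref{LV} is strongly explosive.
\end{lem}

\textbf{Proof.} By minimality, $I$ is the support of a critical vector, so it is silent. The set $\{v\in\mathbf R^I:A_{II}v\le0,\ v\ne0\}$ is convex and contains a positive vector. By minimality it does not meet the boundary of the orthant, so it lies in the open orthant. It contains the columns of $-A_{II}^{-1}$, whence $A_{II}^{-1}<0$. Normalizing the row vector $-(1,\dots,1)A_{II}^{-1}$ gives $p$.

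For the last assertion put $\Psi=u^p$ and $S=|u_I|\ge\Psi$, and consider
\[
 W=\Psi^{-1/4}+Z\Psi^{-1/2}+\sum_{k\notin I}u_k^{1/2}.
\]
Clearly $\inf_uW(u,0)=0$. Let $W\le h$ with $h$ small, and let $|f|\le\Gamma(1+Z)$. Then $\Psi$ is large, $|f|\le CS^{1/2}$, and $u_k\le1$ for $k\notin I$. As $I$ is silent, $g_i$ is bounded for $i\in I$. By \eqref{neg} and \eqref{p}, $\lambda(\Psi^{-s})\le-csS$ for $0<s\le1$. Therefore
\begin{equation}\label{drive}
 \LL\big(\Psi^{-1/4}+Z\Psi^{-1/2}\big)\le-cS\Psi^{-1/4}+2S\Psi^{-1/2}\le-cS^{3/4}.
\end{equation}
For $k\notin I$ we have $g_k\ge cS-C$, so $\LL u_k^{1/2}\le0$ by \eqref{pos}. Lemma \ref{l2} applies. $\square$

A \emph{subcommunity} of \eqref{LV} is the system obtained by keeping a nonempty set of species and setting the others equal to zero.

\begin{thm}\label{t2}
Let $\sigma\ge0$.

(a) If \eqref{S} holds, then \eqref{LV} is non-explosive for all pairs $(A',\sigma')$ in a neighbourhood of $(A,\sigma)$. If \eqref{S} fails, then every neighbourhood contains a pair $(A',\sigma')$, with $\sigma'\ge\sigma$, for which \eqref{LV} is strongly explosive. The neighbourhood in the first case and the pair in the second can be chosen independently of $\rho,\nu,A^d,A^D$ and the delays.

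(b) If $\det A_{II}\ne0$ for every silent $I$, the following are equivalent:
\begin{enumerate}
\item[(i)] condition \eqref{S} holds;
\item[(ii)] no silent set $I$ satisfies $A_{II}^{-1}<0$;
\item[(iii)] every subcommunity of \eqref{LV} is non-explosive;
\item[(iv)] the system with matrices $(A,\sigma')$ is non-explosive for every $\sigma'\ge\sigma$.
\end{enumerate}
\end{thm}

\textbf{Proof.} We start with (b). If $I$ is silent and $A_{II}^{-1}<0$, then $-A_{II}^{-1}(1,\dots,1)^T$, extended by zeros, is critical. Thus (i) implies (ii). Condition \eqref{S} passes to subcommunities and to larger noise matrices, so (i) implies (iii) and (iv) by Theorem \ref{t1}.

If (i) fails, choose a minimal non-tame set $I$. It is silent, and Lemma \ref{l3} shows that (ii) fails. The same lemma, applied to the subcommunity $I$, shows that (iii) fails. Finally, add any $\varepsilon>0$ to all entries $\sigma_{ki}$ with $k\notin I$ and $i\in I$. Then $I$ remains a minimal non-tame set, and the new system is strongly explosive. Hence (iv) fails.

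For (a), let $(A^k,\sigma^k)\to(A,\sigma)$, and let $v^k\in\Delta$ be critical for $(A^k,\sigma^k)$. Every limit point of $(v^k)$ is critical for $(A,\sigma)$. Therefore \eqref{S} is an open condition, and the first assertion follows from Theorem \ref{t1}.

If \eqref{S} fails, it also fails for $A'=A-\varepsilon\,\mathrm{Id}$. All principal minors of $A'$ are nonzero for small $\varepsilon>0$, and the preceding construction supplies $\sigma'$. $\square$

Since $\rho$ and $\nu$ are arbitrary, they can be adjusted together with $(A,\sigma)$ so as to keep the equilibrium and the form of the model in \cite{KG}.

For one fixed system, \eqref{S} need not be necessary, because an explosive group may be held in check by a predator (Example 2). We now exhibit two classes where this does not happen. Say that $\sigma$ has a \emph{symmetric pattern} if $\sigma_{ij}=0$ implies $\sigma_{ji}=0$. Put
\[
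 \kappa=\min\{v^TAv:\ v\in\Delta,\ \supp v\text{ is silent}\},
\]
with $\kappa=+\infty$ if no set is silent.

\begin{thm}\label{t3}
Let $\sigma\ge0$.

(a) System \eqref{LV} is non-explosive if $\kappa>0$. It is also non-explosive if $\kappa=0$, $A^D\ge0$ and $\sigma_{ii}=0$ for all $i$.

(b) Suppose that $\sigma$ has a symmetric pattern and that $a_{ij}=a_{ji}$ whenever $\sigma_{ij}=0$. If $\kappa<0$, then \eqref{LV} is strongly explosive.
\end{thm}

\textbf{Proof.} For a nonempty set $J$, let $S=|u_J|$ and let $x=u_J/S$, extended by zeros. Put $q=x^T\sigma x$ and $Q=Q(x_1g_1,\dots,x_ng_n)$. Since $x^Tg\ge Sq-C$, It\^o's formula and \eqref{Q} give
\begin{equation}\label{sum}
 \lambda(S^{1/2})=\tfrac12x^T(f-Au)-\tfrac18Q,\qquad Q\ge c(Sq)^2-C .
\end{equation}

(a) If $\kappa>0$, then \eqref{S} holds. In the second case we use the argument of Motzkin and Straus \cite{MS}. For large $K$, the form $x^T(A+K\sigma)x$ is strictly concave in the direction $e_i-e_j$ whenever $\sigma_{ij}>0$. Its minimizers on $\Delta$ therefore have silent support. Hence $x^TAx\ge-Kx^T\sigma x$ on $\Delta$.

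Taking all species in \eqref{sum}, we obtain
\[
 \lambda(|u|^{1/2})\le\of+KSq-c(Sq)^2+C\le\of+C .
\]
As $A^D\ge0$, we have $\of\le\Gamma(1+\|u_{t_0}\|)$ on each time step in the proof of Theorem \ref{t1}. The supermartingale argument given there now applies to $|u|^{1/2}$, without the term containing $Z$.

(b) We first note that
\begin{equation}\label{err}
 y^TAy\ge\kappa-C(y^T\sigma y)^{1/2},\qquad y\in\Delta .
\end{equation}
Indeed, let $\sigma_*>0$ be a lower bound for the nonzero entries of $\sigma$. Replace by zero every coordinate of $y$ that is at most $(y^T\sigma y/\sigma_*)^{1/2}$. The resulting vector $y'$ is zero or has silent support. Thus $y'^TAy'\ge\kappa|y'|^2\ge\kappa$, and \eqref{err} follows.

Let $v$ attain $\kappa$, and put $I=\supp v$. Let $J$ consist of all $j$ such that $\sigma_{ji}=0$ for every $i\in I$. Then $I\subset J$, and $\sigma_{ij}=0$ and $a_{ij}=a_{ji}$ for $i\in I$, $j\in J$. Put $\Psi=u^v\le S$ and
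\[
 F=(S/\Psi)^{1/2}=x^{-v/2}.
\]
This is an exponential of the relative entropy used in evolutionary game theory \cite{HS}. Its minimum $F_0$ over $\Delta$ is attained only at $x=v$. Consider
\[
 W=\Psi^{-1/4}+Z\Psi^{-1/2}+(F-F_0)+\sum_{k\notin J}u_k^{1/2}.
\]
Taking $u=rv+r^{-1}(1,\dots,1)^T$ with $r\to\infty$ shows that $\inf_uW(u,0)=0$.

Let $W\le h$ with $h$ small, and let $|f|\le\Gamma(1+Z)$. Then $\Psi$ is large, $|f|\le CS^{1/2}$, and $u_k\le1$ for $k\notin J$. Also $x$ is so close to $v$ that $x\ge v/2$ and $v^TAx\le\kappa/2$. The $g_i$ with $i\in I$ are bounded. Thus \eqref{neg} gives $\lambda(\Psi^{-s})\le-csS$, and \eqref{drive} holds again. For $k\notin J$ we have $g_k\ge cS-C$, so $\LL u_k^{1/2}\le0$.

It remains to estimate $\LL F$. Let $y=2x-v\in\Delta$. Since $x^TAv=v^TAx$, we have $y^TAy=\kappa-4(v-x)^TAx$. Moreover $y^T\sigma y\le4q$, so \eqref{err} yields
\[
 (v-x)^TAx\le Cq^{1/2}.
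\]
The cross variation of $S^{1/2}$ and $\Psi^{-1/2}$ contributes at most $CQ^{1/2}$ to $\lambda(F)$. By \eqref{neg} and \eqref{sum},
\begin{align*}
 \lambda(F)&\le\tfrac12S(v-x)^TAx+CS^{1/2}-\tfrac1{16}Q\\
 &\le CS^{1/2}(Sq)^{1/2}-c(Sq)^2+CS^{1/2}\le CS^{2/3}.
\end{align*}
As $F\le F_0+h$, we conclude that $\LL W\le-cS^{3/4}+CS^{2/3}\le-1$. Lemma \ref{l2} applies. $\square$

In a nonsymmetric cooperative system there is no such potential to single out a direction of explosion. The next proof therefore follows all explosive groups at once.

\begin{thm}\label{t4}
Let $\sigma\ge0$ have a symmetric pattern. Suppose that $a_{ij}\le0$ whenever $i\ne j$ and $\sigma_{ij}=0$, and that $\det A_{II}\ne0$ for every silent $I$. If all these determinants are positive, then \eqref{LV} is non-explosive. Otherwise it is strongly explosive.
\end{thm}

\textbf{Proof.} A matrix with nonpositive off-diagonal entries is strictly semimonotone if and only if all its principal minors are positive; both properties characterize nonsingular M-matrices \cite{BP}. Hence the determinant condition is \eqref{S}, and the first assertion follows from Theorem \ref{t1}.

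Suppose that \eqref{S} fails. Let $\mathcal M$ be the family of minimal non-tame sets. For $I\in\mathcal M$, take $p^I$ from Lemma \ref{l3} and put $\Psi_I=u^{p^I}$. Choose $0<\theta\le1/100$ such that $16\theta\le p_i^I$ for all $i\in I\in\mathcal M$. Put $\varepsilon=\theta/35$ and $M=3/\theta$, and take $V$ from Lemma \ref{l1}. Define
\begin{gather*}
 \Psi=\Big(\sum_{I\in\mathcal M}\Psi_I^M\Big)^{1/M},\qquad
 F=\big(V\Psi^{-(1+\theta)/4}\big)^{1/2},\qquad
 F_{ik}=\big((u_iu_k)^{1/4}\Psi^{-5/16}\big)^{1/2},\\
 W=\Psi^{-\varepsilon}+Z\Psi^{-1/2}+F+\sum_{\sigma_{ik}>0}F_{ik}.
\end{gather*}
Note that $\psi\le\Psi\le Cm$. If $u$ equals $r$ on one member of $\mathcal M$ and $1/r$ elsewhere, then $W(u,0)\to0$ as $r\to\infty$.

Let $W\le h$ with $h$ small, and let $|f|\le\Gamma(1+Z)$. Then $\Psi$ and $m$ are large, and
\begin{equation}\label{reg}
 |f|\le C\Psi^{1/2},\qquad u_iu_k\le\Psi^{5/4}\ \text{ if }\sigma_{ik}>0,\qquad m\le\Psi^{1+\theta}.
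\end{equation}
If $\psi<m^{1-\varepsilon}$, the last bound follows from \eqref{V} and $F\le1$. Otherwise it follows from $m^{1-\varepsilon}\le\Psi$.

We first estimate the negative powers of $\Psi$. The function $\log\Psi$ is convex in the variables $\log u_i$. Its gradient is $p=\sum_I\omega_Ip^I\in\Delta$, where $\omega_I=(\Psi_I/\Psi)^M$. Therefore the right-hand side of \eqref{neg}, with this $p$, is an upper bound for $\lambda(\Psi^{-s})$. An off-diagonal entry $a_{ik}$ can be positive only if $\sigma_{ik}>0$, and then $u_k\le C(1+g_i^2)$. Using \eqref{p} and $|u_I|\ge\Psi_I$, we get
\[
 \lambda(\Psi^{-s})\le s\sum_{I\in\mathcal M}\omega_I\Big(-c\Psi_I+C\Psi^{1/2}+C\sum_{i\in I}g_i^2\Big).
\]

Let $i\in I\in\mathcal M$. If $\Psi_I<\Psi^{1-\theta}$, then $\omega_I\le\Psi^{-3}$, so $\omega_Ig_i^2\le C$. If $\Psi_I\ge\Psi^{1-\theta}$, the bound on $m$ gives $u_i\ge\Psi^{1-2\theta/p_i^I}\ge\Psi^{7/8}$. By \eqref{reg}, $u_k\le\Psi^{3/8}$ whenever $\sigma_{ik}>0$, so $g_i^2\le C\Psi^{3/4}$. Finally, the largest $\Psi_I$ satisfies $\omega_I\Psi_I\ge c\Psi$. Consequently
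\begin{equation}\label{Psi}
 \lambda(\Psi^{-s})\le-cs\Psi,\qquad0<s\le1 .
\end{equation}

The geometric mean is concave, so $\lambda(\sqrt{F_1F_2})\le\frac12\lambda(F_1)+\frac12\lambda(F_2)$ for positive $F_1,F_2$. Together with \eqref{Psi}, this gives $\lambda(F)\le\frac12\lambda(V)$. If $\psi<m^{1-\varepsilon}$, then $\LL F\le0$ by \eqref{V}. Otherwise $m\le\Psi^{1/(1-\varepsilon)}$, and the global bounds of Lemma \ref{l1} give
\[
 \lambda(V)\le C\Psi^{1+2\varepsilon},\qquad V\le C\Psi^{(1+3\varepsilon)/4},\qquad F\le C\Psi^{-4\varepsilon}.
\]
In both cases $\LL F\le C\Psi^{1-2\varepsilon}$.

If $\sigma_{ik}>0$, then also $\sigma_{ki}>0$, so $g_i^2+g_k^2\ge cu_iu_k-C$. By \eqref{pos} and \eqref{Psi}, $\lambda(F_{ik})\le Cm-cu_iu_k$. This can be positive only if $u_iu_k\le Cm$. Hence
\[
 \LL F_{ik}\le Cm\,(m\Psi^{-5/4})^{1/8}\le C\Psi^{1+9\theta/8-1/32}\le C\Psi^{1-2\varepsilon}.
\]
Also $\LL(Z\Psi^{-1/2})\le|u|\Psi^{-1/2}\le C\Psi^{1/2+\theta}$. Summing, we find
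\[
 \LL W\le-c\Psi^{1-\varepsilon}+C\Psi^{1-2\varepsilon}\le-1,
\]
and Lemma \ref{l2} completes the proof. $\square$

\begin{rem}
In degenerate cases, explosion is not determined by $(A,\sigma)$ alone. The scalar equations $\dot u=u$ and $\dot u=u(1+\int_{t-1}^tu)$ both have $A=\sigma=0$. The first is non-explosive. For the second, $\dot Z\ge u(0)+Z^2/2$ as long as $t\le1$, so large initial values lead to explosion.
\end{rem}

We turn to the second question. Under \eqref{S}, delayed mutualism cannot cause explosion, but it can cause unbounded growth. Assume now that the delays are differentiable with $\dot\tau_{ij}\le\ot^d_{ij}<1$. Writing $a^-=\max(-a,0)$, put
\[
 b_{ij}=\frac{(a_{ij}^d)^-}{1-\ot_{ij}^d}+(a_{ij}^D)^-\int_0^{\ot_{ij}}e^{-\alpha_{ij}s}ds,\qquad R=A-(b_{ij})_{n\times n}.
\]
The lengths of the delays enter $R$ only through the total weights of the distributed terms.

\begin{thm}\label{t5}
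Let $\sigma\ge0$.

(a) Suppose that $(R,\sigma)$ satisfies \eqref{S}. Suppose also that, for each silent $I$, the matrix $R_{II}$ is symmetric or has nonpositive off-diagonal entries. Then \eqref{LV} is ultimately bounded.

(b) Let the delays be constant, with $\ot^d_{ij}=0$, and let $A^d\le0$ and $A^D\le0$. If $(R,\sigma)$ violates \eqref{S}, then every neighbourhood of $(A,\sigma)$ contains a pair $(A',\sigma')$, with $\sigma'\ge\sigma$, for which \eqref{LV} is not ultimately bounded.
\end{thm}

\textbf{Proof.} For a non-explosive system, define
\[
 \xi_s=\max_{i,\pm}\ \sup_{t\ge s}\Big(\pm\int_s^tg_i\,dw_i-\frac14\int_s^tg_i^2\,d\eta\Big).
\]
The exponential martingale inequality gives $\PP(\xi_s>x)\le2ne^{-x/2}$.

(a) Since $A\ge R$, Theorem \ref{t1} gives non-explosion. We first prove a deterministic claim.

\emph{There are $K,\Lambda$ with the following property. Let $b>0$, and let $U$ be an absolutely continuous, coordinatewise nondecreasing path starting at $0$. Suppose that $((R+K\sigma)U)_i\le b$ at almost all times when $\dot U_i>0$. Then $|U|\le\Lambda b$.}

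Begin with a nondecreasing path $X$ in $\mathbf R^I$ starting at $0$, where $I$ is silent and $(R_{II}X)_i\le b'$ whenever $X_i$ increases. If $R_{II}$ is symmetric, then a minimizer $v$ of its quadratic form on the simplex satisfies $(R_{II}v)_i=v^TR_{II}v$ on $\supp v$. The minimum is therefore positive by \eqref{S}, and integration gives
\[
 c|X|^2\le\tfrac12X^TR_{II}X\le b'|X| .
\]
If instead the off-diagonal entries are nonpositive, then $(R_{II}X)_i$ cannot increase while $X_i$ is constant. Hence $c|X|\le\max_i(R_{II}X)_i\le b'$. In both cases $|X|\le C_0b'$.

To prove the claim, scale so that $b=1$, and put $r=\max|R_{ij}|$. Choose $\Lambda$ larger than the $(n+1)$st iterate of $0$ under the map
\[
 \Phi(z)=z+n+C_0\big(1+r(z+n)\big).
\]
Choose $K$ so that $K\sigma_{ij}>1+r\Lambda$ whenever $\sigma_{ij}>0$. As long as $|U|\le\Lambda$, the coordinate $U_i$ cannot increase if $U_j\ge1$ for some $j$ with $\sigma_{ij}>0$.

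There are at most $n+1$ time intervals on which $J=\{j:U_j\ge1\}$ is constant. On one of them, let $I$ consist of those $i\in J$ for which $\sigma_{ij}=0$ for all $j\in J$. This set is silent or empty. The coordinates in $J\setminus I$ are constant, and those outside $J$ are at most $1$. If $|U|=z$ at the start of the interval, the increment of $U_I$ is a path $X$ as above, with $b'=1+r(z+n)$. Thus $|U|\le\Phi(z)$ at the end of the interval. So $|U|$ never reaches $\Lambda$, and the claim is proved.

Put $H(s)=\log^+|u(s)|+\int_{s-\ot}^s|u|$ and $U_i(t)=\int_s^tu_i\mathbf 1_{\{u_i>1\}}d\eta$. Integrate the equation for $\log u_i$, change variables in the delayed terms, and use $\frac14g_i^2\ge K(\sigma u)_i-C$. For $T\ge1$ and $s\le t\le s+T$, this gives
\[
 \log u_i(t)\le C\big(H(s)+T+\xi_s\big)-\big((R+K\sigma)U(t)\big)_i .
\]
Since $U_i$ increases only when $\log u_i>0$, the claim yields
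\begin{equation}\label{path}
 \int_s^{s+T}|u|+\sup_{[s,s+T]}\log^+|u|\le C_1\big(H(s)+T+\xi_s\big),
\end{equation}
where $C_1$ is independent of $s$ and $T$.

In particular, $H(t+T)\le C_1(H(s)+T+\xi_s)$ for $s\in[t+\ot,t+T-\ot]$. The mean of $H(s)$ over this interval is at most $\frac{1+\ot}{T-2\ot}\int_t^{t+T}|u|$. Average over $s$ and apply \eqref{path} at time $t$. For a fixed large $T$ we obtain
\[
 H(t+T)\le\tfrac12H(t)+C(1+\xi_t+\overline\xi),
\]
where $\overline\xi$ is the mean of $\xi_s$. For small $\theta>0$, the Cauchy-Schwarz and Jensen inequalities give $\EE e^{\theta H(t+T)}\le C(\EE e^{\theta H(t)})^{1/2}$. Hence $\limsup_{j\to\infty}\EE e^{\theta H(jT)}\le C$. Applying \eqref{path} on the intervals $[jT,(j+2)T]$ proves ultimate boundedness, with a smaller exponent.

(b) Apply the perturbation from the proof of Theorem \ref{t2} to $(R,\sigma)$. We may then assume that \eqref{p} holds for $R$ and a silent set $I$, and that $\sigma_{ki}>0$ for all $k\notin I$ and $i\in I$. We may also assume non-explosion, since otherwise there is nothing to prove.

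Take an initial function with $\int_{-\ot}^0|\varphi|\le1$. Put $Y=\log u^p$ and $z(t)=\int_0^t|u_I|$, and let $\vartheta$ be the first time at which a species outside $I$ reaches $1$. Before $\vartheta$, the $g_i$ with $i\in I$ are bounded, and $g_k\ge c|u_I|-C$ for $k\notin I$. Integrating the logarithmic equations therefore gives, for $t\le\vartheta$,
\begin{align}
 \dot z(t)\ge Y(t)&\ge Y(0)+az(t)-C_2\big(z(t)-z(t-\ot)\big)-C_2t-\xi_0, &&t\ge\ot,\label{low}\\
 \log u_k(t)&\le\log u_k(0)+C_2(1+t)-z(t)+\xi_0, &&k\notin I.\label{out}
\end{align}

Choose $x_0$ with $2ne^{-x_0/2}\le1/2$, and work on the event $\xi_0\le x_0$. Put $T=\ot+1$, $z_j=z(jT)$ and $M=C_2\max(1,2/a)$. If $(j+1)T\le\vartheta$, integration of \eqref{low} over $[jT+\ot,(j+1)T]$ gives
\[
 (1+C_2)(z_{j+1}-z_j)\ge Y(0)-x_0+az_j-C_2(j+1)T .
\]
If $Y(0)$ is large, induction yields $z_j\ge MjT$ and $z_{j+1}-z_j\ge MT+cj$. Thus $z(t)\ge M(t-T)$ up to time $\vartheta$.

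If the initial values $u_k(0)$, $k\notin I$, are small, then \eqref{out} forces $\vartheta=\infty$. Consequently $\sup_{[jT,(j+1)T]}|u|\to\infty$ with probability at least $1/2$. This excludes ultimate boundedness. $\square$

\section{Examples}

\textbf{Example 1.} Consider $n$ mutualists with $a_{ii}=1$, $a_{ij}=-\beta<0$ for $i\ne j$, and $A^d=A^D=0$. Let $\mathcal G$ be a simple graph on the species. Let $\sigma_{ij}>0$ if $i$ and $j$ are adjacent, and $\sigma_{ij}=0$ otherwise. The silent sets are the independent sets of $\mathcal G$; let $\alpha(\mathcal G)$ be their largest size.

On $\Delta$ we have $v^TAv=(1+\beta)\sum_iv_i^2-\beta$, so $\kappa=(1+\beta)/\alpha(\mathcal G)-\beta$. By Theorem \ref{t3}, the system is non-explosive if and only if
\[
 \beta\,(\alpha(\mathcal G)-1)\le1 .
\]
The sizes of the nonzero intensities play no role. Table \ref{tab} lists some thresholds.

\begin{table}[!ht]
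\caption{Exact non-explosion threshold for $n=10$}\label{tab}
\begin{center}{\footnotesize
\begin{tabular}{c|cccccc}
\toprule
$\mathcal G$ & no edges & star & perfect matching & Petersen & two copies of $K_5$ & complete\\
\hline
$\alpha(\mathcal G)$ & $10$ & $9$ & $5$ & $4$ & $2$ & $1$\\
threshold for $\beta$ & $1/9$ & $1/8$ & $1/4$ & $1/3$ & $1$ & $\infty$\\
\bottomrule
\end{tabular}}
\end{center}
\end{table}

The positive diagonal hypothesis fails for every $\mathcal G$. The LMI of \cite{KG} requires $PA+A^TP$ to be positive definite for a positive diagonal $P$. This forces $\beta(n-1)<1$ for every graph. The example also shows that deciding explosion is NP-hard: for $\beta=1/(k-1)$, explosion is possible exactly when $\alpha(\mathcal G)>k$.

If the mutualistic terms are moved from $A$ to $A^d$ and the delays are constant, the system never explodes. By Theorem \ref{t5}, it is ultimately bounded for delays of any length when $\beta(\alpha(\mathcal G)-1)<1$.

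\textbf{Example 2.} Take two species without delays, with the noise matrix used in \cite{XLW} and \cite[Example 2]{KG}:
\[
 \sigma=\begin{bmatrix}0&\sigma_1\\ \sigma_2&0\end{bmatrix},\qquad\sigma_1,\sigma_2>0 .
\]
Only the singletons are silent. By Theorem \ref{t3}(a) and Lemma \ref{l3}, the system is non-explosive if and only if $a_{11}\ge0$ and $a_{22}\ge0$. In particular, let
\[
 A=\begin{bmatrix}-1&2\\-4&5\end{bmatrix},\qquad \rho=u^*=\begin{bmatrix}1\\1\end{bmatrix},\qquad\nu=-\sigma u^* .
\]
Without noise,
\[
 \frac d{dt}\log\frac{u_2}{u_1}=3(u_1-u_2),\qquad \frac d{dt}\log\frac{u_1^3}{u_2}=2-u_1-u_2 .
\]
By the first equation, $u_2/u_1$ moves monotonically towards $1$. The second then keeps $u$ in a compact subset of $\mathbf R^2_+$. It follows that $u_2/u_1\to1$, and then that $u\to u^*$. The linearization has eigenvalues $-1$ and $-3$, so $u^*$ is globally asymptotically stable in $\mathbf R^2_+$.

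Nevertheless, the system is strongly explosive for all $\sigma_1,\sigma_2>0$, however small. During a large outbreak of the first species, the noise removes the predator that would otherwise have stopped it.

\end{document}
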